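# A Sharp Moment Condition for Mixtures of $g$-Priors in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Clyde (2018) scale the $g$-prior by the observed information at the maximum likelihood estimate, and prove model selection consistency for bounded predictors. We determine how far boundedness can be relaxed in logistic regression with i.i.d. observations, a fixed number $p\ge2$ of predictors, finite nonsingular Fisher information, and $g$ of order $n$. In this setting BIC and the closed form approximation of Li and Clyde are always consistent, but the exact Bayes factor need not be. It is consistent whenever the predictors have a finite moment of order $2-4/(2p-1)$, and no lower order suffices. The proof gives matching bounds on the error of the integrated Laplace approximation. In a family of examples with Pareto tails of index between $2/3$ and $2$, the exact Bayes factor behaves like $n$ raised to a random power, whose limit law we identify. Finally, for every sequence of proper priors on $g$ we construct a pure noise predictor, with infinite Fisher information, whose exact Bayes factor converges in distribution to the St. Petersburg payoff.

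## 1 Introduction

Mixtures of the $g$-prior of Zellner (1986) are a standard default for variable selection in linear models (Liang et al. 2008; Bayarri et al. 2012). In a generalized linear model the information matrix depends on the coefficients, so one must choose where to evaluate it. Sabanés Bové and Held (2011) use the null model, and Wu et al. (2016) study the consistency of that choice. Li and Clyde (2018) use the maximum likelihood estimate (MLE) of each model. An integrated Laplace approximation then gives a closed form criterion, called CHIC. Their Theorem 1 establishes model selection consistency when the rows of the design matrix are bounded.

Later theory has concentrated on growing dimension. Barber et al. (2016) and Katsevich and Katsevich (2026) give conditions under which Laplace approximations remain accurate. Lee et al. (2024) prove selection consistency for a data-dependent prior, including under Gaussian designs. These results rest on local expansions of the log likelihood. Chardon et al. (2026) bound the logistic likelihood ratio for arbitrary designs, and point out that likelihood regions can then be far from ellipsoidal. Their bounds concern the maximum of the likelihood, whereas a Bayes factor also depends on its integral.

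We study that integral where the Laplace approximation fails. Suppose that the observations are i.i.d., $p\ge2$ is fixed, the Fisher information is finite and nonsingular, and $g$ is of order $n$. We show that the least order of moment of the predictors that guarantees consistency of the exact Bayes factor is
$$\gamma_p=2-\frac4{2p-1}.$$
Thus boundedness can be replaced by less than finite variance. We know of no earlier result that locates such a threshold.

In our counterexamples the likelihood ratio is bounded in probability, and both BIC and CHIC select the true model. The inconsistency comes from carrying out the integration exactly. This reverses the lesson of the example of Stone (1979), in which BIC fails while suitable Bayes factors succeed (Berger et al. 2003). Csiszár and Shields (2000) found a reversal of our kind for Markov chains, with an unbounded number of candidate orders. Marginal likelihoods also depart from BIC when the Fisher information is singular (Drton and Plummer 2017). Here there are finitely many models and the information is nonsingular.

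Section 2 defines the prior and bounds the error of the approximation. Section 3 gives the moment condition. Section 4 shows that it is sharp, and that no choice of prior on $g$ gives consistency for all distributions of the predictors. Section 5 concludes. All proofs are in Appendix A.

## 2 The Local Information $g$-Prior in Logistic Regression

Write $\sigma(t)=1/(1+e^{-t})$ and $w=\sigma(1-\sigma)$. The pairs $(x_i,Y_i)$, $i=1,\dots,n$, are i.i.d., with $x_i\in\mathbb R^p$ and
$$P(Y_i=1\mid x_i)=\sigma(z_i^\top\theta^*),\qquad z_i=(1,x_i^\top)^\top,\qquad \theta^*=(\alpha^*,\beta^*).$$
The law of $x_i$ and the parameter $\theta^*$ do not depend on $n$. Let $L(\theta)$ be the likelihood and $L^*=L(\theta^*)$.

A model $\mathcal M$ consists of the intercept and $p_{\mathcal M}$ of the predictors. The true model $\mathcal M_T$ is the support of $\beta^*$. The null and full models are $\mathcal M_\emptyset$ and $\mathcal M_F$. Every model has a fixed positive prior probability, and *consistency* means that the posterior probability of $\mathcal M_T$ tends to one in probability. We write $A_n\lesssim B_n$ if $A_n/B_n=O_P(1)$, and $A_n\asymp B_n$ if also $B_n\lesssim A_n$.

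### 2.1 Exact and Approximate Marginal Likelihoods

Let $\hat\theta_{\mathcal M}=(\hat\alpha_{\mathcal M},\hat\beta_{\mathcal M})$ be the MLE under $\mathcal M$. The observed information is
$$\mathcal J=\sum_{i=1}^n w(z_{\mathcal M,i}^\top\hat\theta_{\mathcal M})\,z_{\mathcal M,i}z_{\mathcal M,i}^\top .$$
Denote its intercept entry by $\mathcal J_\alpha$, and the Schur complement of that entry by $\mathcal J_\beta$. The prior of Li and Clyde is
$$p(\alpha)\propto1,\qquad \beta_{\mathcal M}\mid g\sim \mathrm N(0,g\mathcal J_\beta^{-1}),\qquad g\sim\pi_{n,\mathcal M},$$
where $\pi_{n,\mathcal M}$ is a nonrandom probability distribution on $(0,\infty)$. The exact marginal likelihood is
$$p(Y\mid\mathcal M)=\iiint L(\alpha,\beta_{\mathcal M})\,\mathrm N(\beta_{\mathcal M};0,g\mathcal J_\beta^{-1})\,d\alpha\,d\beta_{\mathcal M}\,\pi_{n,\mathcal M}(dg),\tag{1}$$
and $\mathsf{BF}_{\mathcal M:\mathcal M'}$ denotes a ratio of two such integrals. CHIC replaces (1) by
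$$\tilde p(Y\mid\mathcal M)=\sqrt{2\pi}\,L(\hat\theta_{\mathcal M})\,\mathcal J_\alpha^{-1/2}\int(1+g)^{-p_{\mathcal M}/2}\exp\Big\{-\frac{Q_{\mathcal M}}{2(1+g)}\Big\}\pi_{n,\mathcal M}(dg),\tag{2}$$
where $Q_{\mathcal M}=\hat\beta_{\mathcal M}^\top\mathcal J_\beta\hat\beta_{\mathcal M}$ is the Wald statistic.

We use two conditions.

**(C1)** The Fisher information $\mathbb E[w(z_1^\top\theta^*)z_1z_1^\top]$ is finite and positive definite.

**(C2)** For every non-null model, the prior distributions of $\log(g/n)$ form a tight sequence.

Condition (C2) makes precise the choice $g=O(n)$ that Li and Clyde recommend. It holds for the hyper-$g/n$, benchmark, robust, intrinsic, Beta-prime, ZS adapted and unit information priors. Condition (C1) allows heavy tails, because $w$ is small where the response is nearly deterministic.

**Proposition 1.** *Under (C1) and (C2), BIC and the approximation (2) are consistent. If $\mathcal M\supset\mathcal M_T\ne\mathcal M_\emptyset$, then $\tilde p(Y\mid\mathcal M)\asymp L^*n^{-(p_{\mathcal M}+1)/2}$.*

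The proof is in Appendix A.2.

### 2.2 Error of the Integrated Laplace Approximation

We measure the size of the predictors by $\rho_n$, and the shape of the likelihood by $D_{\mathcal M}$:
$$\rho_n=\Big(\frac1n\sum_{i=1}^n\|z_i\|^2\Big)^{1/2}\ge1,\qquad D_{\mathcal M}=|\mathcal J|^{1/2}\,\operatorname{vol}\big\{\theta_{\mathcal M}:L(\theta_{\mathcal M})\ge e^{-1}L(\hat\theta_{\mathcal M})\big\}.$$
For a quadratic log likelihood, $D_{\mathcal M}$ would depend only on the dimension.

**Proposition 2.** *Assume (C1), (C2) and $\mathcal M\supset\mathcal M_T\ne\mathcal M_\emptyset$. If $p_{\mathcal M}=1$ or $\rho_n=O_P(n)$, then*
$$p(Y\mid\mathcal M)\,/\,\tilde p(Y\mid\mathcal M)\asymp D_{\mathcal M}.$$

**Proposition 3.** *Assume (C1) and $\mathcal M\supset\mathcal M_T\ne\mathcal M_\emptyset$. Then*

1. *$D_{\mathcal M}\lesssim\rho_n^{(p_{\mathcal M}-1)/2}$;*
2. *$D_{\mathcal M}\gtrsim\rho_n^{-(p_{\mathcal M}-1)/2}$, provided that $p_{\mathcal M}=1$ or $\rho_n=O_P(\sqrt n/\log n)$.*

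The proofs are in Appendices A.3 and A.4. The exponent involves $p_{\mathcal M}-1$ because two directions are always well behaved: shifting the intercept, and rescaling the fitted linear predictor.

The second bound is the more delicate. A deterministic argument gives only $\rho_n^{-(p_{\mathcal M}-1)}$. To halve the exponent, we show that the randomness of the score forces large curvature at the MLE whenever the likelihood region is small. Section 4.1 shows that neither exponent can be improved.

## 3 Model Selection Consistency

**Theorem 1.** *Let $p\ge2$, let $\gamma_p=2-4/(2p-1)$, and assume (C2).*

1. *If (C1) holds and $\mathbb E\|x_1\|^{\gamma_p}<\infty$, then the exact marginal likelihoods (1) are consistent.*
2. *For every $s\in(0,\gamma_p)$ there are a law of $x_1$ and a parameter $\theta^*$, satisfying (C1) and $\mathbb E\|x_1\|^s<\infty$, for which they are inconsistent. The same example serves for all priors satisfying (C2).*

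The proof is in Appendix A.5.

The binding case is a true model that omits exactly one predictor. The full model pays a penalty $n^{-1/2}$ for the extra coefficient. By Proposition 3, exact integration can raise its marginal likelihood by a factor $\rho_n^{(p-1)/2}$, and lower that of the true model by a factor $\rho_n^{(p-2)/2}$. The penalty survives if $\rho_n^{2p-3}=o_P(n)$, and a moment of order $\gamma_p$ guarantees this.

## 4 Examples

### 4.1 Pareto Predictors

Fix $p\ge2$ and $\gamma\in(0,2)$, and put $q=p-1$. Let $R$ satisfy $P(R>r)=r^{-\gamma}$ for $r\ge1$. Let the group label $I$ be uniform on $\{1,\dots,q\}$ and independent of $R$. The response has
$$P(Y=1\mid R,I)=\sigma(10\log R).$$
Choose constants $b_0,b_1$ so that $f(R)=R-b_0-b_1\log R$ satisfies
$$\mathbb E[w(10\log R)f(R)]=\mathbb E[w(10\log R)f(R)\log R]=0.\tag{3}$$
The $p$ predictors are
$$X_j=\frac{\log R}{q}+f(R)\Big(\mathbf 1\{I=j\}-\frac1q\Big)\quad(j=1,\dots,q),\qquad X_p=R.\tag{4}$$

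Since $X_1+\dots+X_q=\log R$, the true model consists of the first $q$ predictors, each with coefficient 10. For $p=2$, the question is simply whether to add $R$ to a correct model in $\log R$.

The predictors are bounded by a multiple of $R$, so all their moments of order below $\gamma$ are finite. Together with the constant they are linearly independent. Since $w(10\log R)\le R^{-10}$, condition (C1) holds.

**Theorem 2.** *Consider the design (4), assume (C2), and put $\kappa=1/\gamma-1/2$.*

1. *If $2/3<\gamma<2$, then*
$$\frac{2\log\mathsf{BF}_{\mathcal M_F:\mathcal M_T}}{\log n}\ \xrightarrow{D}\ \kappa\,(p-2+N)-1,\qquad N\sim\mathrm{Binomial}(p-1,\tfrac12).$$
2. *If $p=2$ and $\gamma<2/3$, then $\liminf_nP(\mathsf{BF}_{\mathcal M_F:\mathcal M_T}>\varepsilon)\ge1/3$ for some $\varepsilon>0$.*

The proof is in Appendix A.6. The most extreme observations in each group are fitted almost perfectly, and they act on the likelihood like an inequality constraint. When the MLE presses against such a constraint, the observed information is large and the prior is narrow. The variable $N$ counts the active constraints in the full model. The true model is confined between the constraints and loses volume.

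**Corollary 1.** *Assume (C2). If $p\ge4$ and $2/3<\gamma<2-4/p$, then in the design (4) the exact posterior probability of $\mathcal M_T$ tends to zero in probability, while its CHIC approximation tends to one.*

Indeed, $\kappa(p-2)>1$ in this range, so the limit in Theorem 2 is positive for every value of $N$. The statement about CHIC is Proposition 1. In particular, two is the least order of moment that suffices in every dimension. Table 1 lists some values.

**Table 1.** Thresholds under (C1) and (C2).

| $p$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Least sufficient order of moment, $\gamma_p$ | 2/3 | 6/5 | 10/7 | 14/9 | 34/19 | 74/39 |
| Upper limit for $\gamma$ in Corollary 1 | – | – | 1 | 6/5 | 8/5 | 9/5 |

### 4.2 Arbitrary Priors on $g$

A more diffuse prior usually strengthens the penalty on larger models. One might therefore hope to remove all conditions on the predictors by letting $g$ grow faster than $n$. The next result, which assumes neither (C1) nor (C2), rules this out.

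**Theorem 3.** *Let $p=1$, and let $\pi_n$ be any nonrandom sequence of probability distributions for $g$ on $(0,\infty)$. There is a law for $x_1$ such that, when the $Y_i$ are fair coin flips independent of the $x_i$,*
$$\mathsf{BF}_{\mathcal M_F:\mathcal M_\emptyset}\ \xrightarrow{D}\ 2^{K-1},\qquad P(K=k)=2^{-k},\quad k=1,2,\dots.$$
*In this example BIC is consistent, and so is (2) if (C2) holds.*

The proof is in Appendix A.7. The limit is the payoff of the St. Petersburg game. It never favors the true model, and it has infinite mean. The predictor has extremely heavy tails and infinite Fisher information.

## 5 Conclusion

Under (C1) and (C2), the boundedness assumption of Li and Clyde can be dropped for their closed form criterion. For the exact Bayes factor with $p\ge2$, it can be weakened to a moment of order $2-4/(2p-1)$ and to no lower order. In the examples below that order, any numerical method that computes (1) to within a factor bounded in probability inherits the inconsistency. The closed form can therefore be more reliable for selection than the integral it approximates.

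The threshold is a worst case over distributions, and we do not claim that every heavy-tailed design leads to failure. For $p\ge3$, our examples use predictors whose heavy tails cancel in the true linear predictor. We have not determined the thresholds for other links or for the null-based $g$-prior.

## Appendix A: Auxiliary Results and Proofs

### A.1 Notation and Preliminary Bounds

Events whose probability tends to zero are discarded throughout. The letter $c$ denotes a positive constant that may change from line to line. We regard each model as a coordinate subspace, and put
$$\Lambda(u)=\log L(\theta^*+u/\sqrt n)-\log L^*.$$
When working in a model $\mathcal M\supset\mathcal M_T$, we restrict $\Lambda$ to that subspace and write $k=p_{\mathcal M}$ and $\hat\theta=\hat\theta_{\mathcal M}$. We also write
$$\hat u=\sqrt n(\hat\theta-\theta^*),\qquad H=-\nabla^2\Lambda(\hat u)=\mathcal J/n,\qquad \mathcal C=\{h:\Lambda(\hat u+h)\ge\Lambda(\hat u)-1\}.$$
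Then $D_{\mathcal M}=|H|^{1/2}\operatorname{vol}\mathcal C$.

For $t\ge1$, concavity shows that the set of $h$ with $\Lambda(\hat u+h)\ge\Lambda(\hat u)-t$ lies in $t\,\mathcal C$. Hence
$$e^{-1}\operatorname{vol}\mathcal C\le\int e^{\Lambda(u)-\Lambda(\hat u)}du\le\{1+(k+1)!\}\operatorname{vol}\mathcal C.\tag{A.1}$$
We also use the elementary inequalities
$$w(t)\le\tfrac14,\qquad t^2w(t)\le1,\qquad e^{-|s|}\le w(t+s)/w(t)\le e^{|s|}.\tag{A.2}$$
The last is the self-concordance property exploited by Bach (2010).

**Lemma 1.** *Assume (C1).*

1. *With probability tending to one, every model has a unique MLE and $\mathcal J\succeq cn\mathrm I$. Hence $\mathcal J_\alpha\asymp n$ and $\mathcal J_\beta\succeq cn\mathrm I$.*
2. *$\sup_u\{\Lambda(u)+\|u\|\}=O_P(1)$. Hence, for $\mathcal M\supset\mathcal M_T$, the quantities $\Lambda(\hat u)\ge0$, $\|\hat u\|$ and $\sup_{h\in\mathcal C}\|h\|$ are $O_P(1)$.*
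3. *For fixed $\varepsilon\ge0$,*
$$\sup_\beta\int L(\alpha,\beta)\mathbf 1\{\|\theta-\theta^*\|\ge\varepsilon\}\,d\alpha\lesssim L^*n^{-1/2}e^{-\varepsilon\sqrt n/2}.$$

*Proof.* Choose $r_0$ so that $\mathbb E[z_1z_1^\top;\|x_1\|\le r_0]$ is positive definite, and call observation $i$ *central* if $\|x_i\|\le r_0$. On any fixed ball of parameters, the weights of the central observations are bounded below. Therefore $-\nabla^2\log L\succeq cn\mathrm I$ on that ball.

The central log likelihood is concave and is an upper bound for $\log L$. Divided by $n$, it converges locally uniformly to its expectation. The expectation is at most $-c\|\theta\|$, because both responses have probabilities bounded below on central observations. Every model contains $\theta=0$, where $\log L=-n\log2$. By concavity, all the MLEs therefore exist and lie in a fixed ball. This proves part 1.

By (C1), $\nabla\Lambda(0)=O_P(1)$. For $\|u\|\le\sqrt n$ we have
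$$\Lambda(u)\le u^\top\nabla\Lambda(0)-c\|u\|^2.$$
This proves part 2 on that ball, and gives $\Lambda(u)\le-\|u\|$ on its boundary. Concavity and $\Lambda(0)=0$ extend the last inequality outside the ball.

Part 3 follows from part 2, since $\|u\|\ge\sqrt n(\varepsilon+|\alpha-\alpha^*|)/2$ on the region of integration. ∎

**Lemma 2.** *Assume (C1) and $\mathcal M\supset\mathcal M_T\ne\mathcal M_\emptyset$. Then*

1. *$\sup_{h\in\mathcal C}h^\top Hh\lesssim\rho_n$;*
2. *$\hat\theta^\top H\hat\theta\le1$, and the two smallest eigenvalues of $H$ are $O_P(1)$;*
3. *$\operatorname{vol}\mathcal C\gtrsim\rho_n^{-(k-1)}$, and hence $D_{\mathcal M}\gtrsim\rho_n^{-(k-1)}$.*

*Proof.* We have $\max_i\|z_i\|/\sqrt n\le\rho_n$. With $r=\rho_n\|h\|$, Taylor's formula and (A.2) give
$$\Lambda(\hat u)-\Lambda(\hat u+h)\ge h^\top Hh\int_0^1(1-t)e^{-rt}dt\ge\frac{h^\top Hh}{2+r}.$$
The last step is equivalent to $e^{-r}\ge(2-r)/(2+r)$. Part 1 follows because $\mathcal C$ is bounded in probability.

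Let $e_0$ be the intercept direction. By (A.2), $e_0^\top He_0\le1/4$ and $\hat\theta^\top H\hat\theta\le1$. Also $\hat\theta\to\theta^*$ in probability, and $\theta^*$ is linearly independent of $e_0$. Part 2 follows from the min-max principle.

For part 3, we find enough points in the convex set $\mathcal C$. Since $w\le1/4$, it contains $\pm e_0$ and the ball of radius $1/\rho_n$ about zero. For $|t|\le1$ and large $n$, (A.2) gives
$$-\frac{d^2}{dt^2}\Lambda(\hat u+t\hat\theta)=\frac1n\sum_iw\big((1+t/\sqrt n)z_i^\top\hat\theta\big)(z_i^\top\hat\theta)^2\le(1+t/\sqrt n)^{-2}\le2.$$
So $\mathcal C$ also contains $\pm\hat\theta$. The convex hull of these four points and the ball has $(k+1)$-dimensional volume $\gtrsim\rho_n^{-(k-1)}$. Finally, $|H|\gtrsim1$ by Lemma 1. ∎

### A.2 Proof of Proposition 1

If $\mathcal M\not\supset\mathcal M_T$, its parameter space is at a positive distance from $\theta^*$. By Lemma 1, both $L(\hat\theta_{\mathcal M})$ and $\tilde p(Y\mid\mathcal M)$ are $\lesssim L^*e^{-c\sqrt n}$. If $\mathcal M\supset\mathcal M_T$, then $L(\hat\theta_{\mathcal M})\asymp L^*$. This proves that BIC is consistent.

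Suppose that $\mathcal M\supset\mathcal M_T\ne\mathcal M_\emptyset$. Then
$$cn\|\hat\beta\|^2\le Q_{\mathcal M}\le\hat\theta^\top\mathcal J\hat\theta\le n,$$
so $Q_{\mathcal M}\asymp n$. The integrand in (2) is therefore $\lesssim n^{-k/2}$ uniformly in $g$, and (C2) gives a matching lower bound for the integral. Thus $\tilde p(Y\mid\mathcal M)\asymp L^*n^{-(k+1)/2}$, and consistency follows.

If $\mathcal M_T=\mathcal M_\emptyset$ and $k\ge1$, then
$$\frac{\tilde p(Y\mid\mathcal M)}{\tilde p(Y\mid\mathcal M_\emptyset)}\lesssim\int(1+g)^{-k/2}\,\pi_{n,\mathcal M}(dg)\to0.\qquad∎$$

### A.3 Proof of Proposition 2

We have $\mathcal J_\alpha|\mathcal J_\beta|=n^{k+1}|H|$. The substitution $\theta=\theta^*+u/\sqrt n$ therefore gives
$$p(Y\mid\mathcal M,g)=L^*\mathcal J_\alpha^{-1/2}|H|^{1/2}(2\pi g)^{-k/2}\int e^{\Lambda(u)}\exp\Big(-\frac{\beta^\top\mathcal J_\beta\beta}{2g}\Big)du.\tag{A.3}$$

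*Upper bound.* Where $\|\theta-\theta^*\|\le\|\beta^*\|/2$, we have $\beta^\top\mathcal J_\beta\beta\ge cn$. Moreover $\sup_gg^{-k/2}e^{-cn/(2g)}=O(n^{-k/2})$. Apply (A.1) on this region and Lemma 1(3) on its complement. This gives
$$p(Y\mid\mathcal M)\lesssim L^*\big\{n^{-(k+1)/2}D_{\mathcal M}+e^{-c\sqrt n}\big\}.$$
By Lemma 2(3), the second term is negligible if $k=1$ or $\rho_n=O_P(n)$.

*Lower bound.* By the definition of the Schur complement and Lemma 2(2),
$$\beta^\top\mathcal J_\beta\beta\le\theta^\top\mathcal J\theta\le2n+2(u-\hat u)^\top H(u-\hat u).$$
Let $\mathcal A$ be any random set on which, uniformly, $\Lambda(u)\ge-O_P(1)$ and $(u-\hat u)^\top H(u-\hat u)=O_P(n)$. Then (A.3) and (C2) give
$$p(Y\mid\mathcal M)\gtrsim L^*n^{-(k+1)/2}|H|^{1/2}\operatorname{vol}\mathcal A.\tag{A.4}$$
This inequality needs no condition on $\rho_n$.

We may take $\mathcal A=\hat u+\mathcal C$. This is justified by Lemma 2(1) if $\rho_n=O_P(n)$, and by Lemma 2(2) if $k=1$. Hence $p(Y\mid\mathcal M)\asymp L^*n^{-(k+1)/2}D_{\mathcal M}$, and Proposition 1 completes the proof. ∎

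### A.4 Proof of Proposition 3

*Part 1.* By Lemmas 1(2) and 2(1), $h^\top(\mathrm I+H/\rho_n)h=O_P(1)$ uniformly on $\mathcal C$. Let $\lambda_1\le\dots\le\lambda_{k+1}$ be the eigenvalues of $H$. Then, using Lemma 2(2),
$$D_{\mathcal M}^2\lesssim\prod_{j=1}^{k+1}\frac{\lambda_j}{1+\lambda_j/\rho_n}\le\lambda_1\lambda_2\,\rho_n^{k-1}\lesssim\rho_n^{k-1}.$$

*Part 2.* The case $k=1$ is Lemma 2(3). Assume that $\rho_n=O_P(\sqrt n/\log n)$. It suffices to prove
$$|H|\operatorname{vol}\mathcal C\gtrsim1,\tag{A.5}$$
because then $D_{\mathcal M}^2\gtrsim\operatorname{vol}\mathcal C\gtrsim\rho_n^{-(k-1)}$.

The argument uses the familiar fact that the observed information is the Jacobian between the score and the MLE (see Skovgaard 1990). Since the score may be discrete, we first replace part of it by a Gaussian vector, using the following result.

> **Theorem (Zhai 2018).** Let $\xi_1,\dots,\xi_m$ be i.i.d. centered vectors in $\mathbb R^d$ with $\|\xi_1\|\le b$ almost surely. The $\mathcal W_2$ distance between $m^{-1/2}\sum_i\xi_i$ and the centered Gaussian with the same covariance is at most $5\sqrt d\,b\,(1+\log m)/\sqrt m$.

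Write $\Lambda=B+F$, where $B$ is the contribution of the central observations of Lemma 1. Let $\mathcal G$ be the $\sigma$-field generated by the set of central indices and by all the noncentral observations. The function $F$ is concave and $\mathcal G$-measurable. Put
$$\Sigma=\mathbb E\big[w(z_1^\top\theta^*)z_{\mathcal M,1}z_{\mathcal M,1}^\top;\ \|x_1\|\le r_0\big],$$
which is positive definite. Uniformly on bounded sets,
$$\nabla B(u)=\nabla B(0)-\Sigma u+O_P(n^{-1/2}).$$

Given $\mathcal G$, the central observations are i.i.d. with bounded, centered scores. Their number is $nP(\|x_1\|\le r_0)+O_P(\sqrt n)$. Apply Zhai's theorem conditionally on $\mathcal G$. On an enlarged probability space, this gives $Z\sim\mathrm N(0,\Sigma)$, independent of $\mathcal G$, with
$$\nabla B(0)=Z+O_P(n^{-1/2}\log n).$$

The map $\Psi(u)=\Sigma u-\nabla F(u)$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism of $\mathbb R^{k+1}$, and its inverse has Lipschitz constant at most $\|\Sigma^{-1}\|$. Put $\bar u=\Psi^{-1}(Z)$. The equation $\nabla\Lambda(\hat u)=0$ gives $\Psi(\hat u)=Z+O_P(n^{-1/2}\log n)$. Consequently
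$$\|\bar u-\hat u\|=O_P(n^{-1/2}\log n),\qquad \rho_n\|\bar u-\hat u\|=O_P(1).$$
By (A.2) and $H\succeq c\mathrm I$, it follows that
$$|\nabla\Psi(\bar u)|=|\Sigma-\nabla^2F(\bar u)|\lesssim|H|,\qquad \Lambda(\bar u)\ge\Lambda(\hat u)-O_P(1).\tag{A.6}$$

Given $\mathcal G$, the vector $\bar u$ has density $\varphi_\Sigma(\Psi(u))\,|\nabla\Psi(u)|$, where $\varphi_\Sigma$ is the density of $Z$. For every fixed $r$, therefore,
$$\mathbb E\bigg[\frac{e^{F(\bar u)}\mathbf 1\{\|\bar u\|\le r\}}{|\nabla\Psi(\bar u)|}\,\bigg|\,\mathcal G\bigg]\le\varphi_\Sigma(0)\int_{\|u\|\le r}e^{F(u)}du.$$
On this ball, $\Lambda-F=B$ is uniformly $O_P(1)$. Markov's inequality, (A.6) and (A.1) now show that on the event $\{\|\bar u\|\le r\}$,
$$\frac1{|H|}\lesssim\int e^{\Lambda(u)-\Lambda(\hat u)}du\lesssim\operatorname{vol}\mathcal C.$$
Since $\bar u=O_P(1)$ and $r$ is arbitrary, (A.5) follows. ∎

### A.5 Proof of Theorem 1

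*Part 1.* Suppose first that $\mathcal M_T=\mathcal M_\emptyset$. Then (C1) implies $\mathbb E\|x_1\|^2<\infty$, so $H=O_P(1)$ in every model. Equation (A.3), together with Lemma 1(3) at $\varepsilon=0$, gives
$$p(Y\mid\mathcal M,g)\lesssim L^*n^{-1/2}\min(1,g^{-k/2})$$
uniformly in $g$. Integrating over $|\alpha-\alpha^*|\le n^{-1/2}$ gives $p(Y\mid\mathcal M_\emptyset)\gtrsim L^*n^{-1/2}$. Consistency follows from (C2).

Now let $\mathcal M_T\ne\mathcal M_\emptyset$. The Marcinkiewicz–Zygmund law says that a sum of $n$ i.i.d. variables with a finite moment of order $a\in(0,1)$ is almost surely $o(n^{1/a})$. Applied to $\|z_i\|^2$ with $a=\gamma_p/2$, it gives
$$\rho_n=o_P(n^{1/\gamma_p-1/2})=o_P(n^{1/(2p-3)}).$$
In particular, Proposition 2 applies. With Proposition 1 and Lemma 2(3), it shows that $p(Y\mid\mathcal M_T)/L^*$ is at least of the order of a fixed negative power of $n$. If $\mathcal M\not\supset\mathcal M_T$, then $p(Y\mid\mathcal M)\lesssim L^*e^{-c\sqrt n}$ by Lemma 1(3), so such models are negligible.

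Finally, let $\mathcal M$ strictly contain $\mathcal M_T$. If $p=2$, then $p_{\mathcal M_T}=1$. If $p\ge3$, then $\rho_n=o_P(n^{1/3})$. In both cases Proposition 3(2) applies to $\mathcal M_T$. Therefore
$$\mathsf{BF}_{\mathcal M:\mathcal M_T}\asymp n^{-(p_{\mathcal M}-p_{\mathcal M_T})/2}\frac{D_{\mathcal M}}{D_{\mathcal M_T}}\lesssim n^{-1/2}\rho_n^{(p_{\mathcal M}+p_{\mathcal M_T}-2)/2}\le\Big(\frac{\rho_n^{2p-3}}n\Big)^{1/2}\xrightarrow{P}0.$$

*Part 2.* We use Theorem 2, whose proof does not depend on Theorem 1. If $p=2$, take $\gamma\in(s,2/3)$ and apply its second part. If $p\ge3$, take $\max(s,2/3)<\gamma<\gamma_p$. Then $\kappa(2p-3)>1$, so the limit in its first part is positive when $N=p-1$. That event has probability $2^{1-p}$. ∎

### A.6 Proof of Theorem 2

*Step 1: coordinates.* After a fixed invertible linear change of parameters, the linear predictor of the full model is
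$$\alpha+b\log R+t_If(R),\qquad t\in\mathbb R^q.$$
The true model is the subspace $\sum_jt_j=0$. This change does not affect $D_{\mathcal M}$ or the right side of (A.4).

Write $u=(v,s)$, with $v=\sqrt n(\alpha,b-10)$ and $s=\sqrt n\,t$. Observation $i$ has linear predictor
$$\eta_i(u)=10\log R_i+\delta_i^\top v+a_is_{I_i},\qquad \delta_i=\frac{(1,\log R_i)^\top}{\sqrt n},\qquad a_i=\frac{f(R_i)}{\sqrt n}.$$
We have $\max_i\log R_i=O_P(\log n)$, so $\max_i\|\delta_i\|=o_P(1)$. The largest $a_i$ in each group is $\asymp n^\kappa$.

Call observation $i$ *extreme* if $R_i>n^{1/4}$, and let $B$ be the contribution of the other observations to $\Lambda$. For bounded $u$, their linear predictors change by $o(1)$ uniformly. By (C1), (A.2), the law of large numbers and the central limit theorem,
$$B(u)=u^\top Z-\tfrac12u^\top\Sigma u+o_P(1),\qquad Z=\nabla B(0)\xrightarrow{D}\mathrm N(0,\Sigma).$$
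The expansion holds uniformly on bounded sets, together with its first two derivatives. Here $\Sigma$ is the Fisher information. By (3), it is block diagonal in $(v,s)$, and its $s$-block is $\nu\mathrm I_q$ for some $\nu>0$.

Let $Z_j$ be the component of $Z$ corresponding to $s_j$. Then $|Z_j|\asymp1$, and $|Z_j-Z_l|\asymp1$ for $j\ne l$. The count $N_n=\#\{j:Z_j<0\}$ converges in distribution to $\mathrm{Binomial}(q,1/2)$.

*Step 2: the extreme observations.* All extreme responses equal one, except with probability at most $n\cdot n^{-10/4}$. For large $n$, extreme observations satisfy $\|\delta_i\|\le a_i$, and
$$\sum_{i\ \mathrm{extreme}}R_i^{-10}(1+a_i+a_i^2)=O(n^{-1}).$$
Two consequences hold in both models.

(a) For $u=O_P(1)$, consider any collection of extreme observations on which $a_is_{I_i}\ge-O_P(1)$ uniformly. They satisfy $1-\sigma(\eta_i(u))\lesssim R_i^{-10}$. So together they contribute $o_P(1)$ to $\Lambda$ and to its first two derivatives.

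(b) Uniformly on $\hat u+\mathcal C$, and for every $j$,
$$s_j\ge-O_P(n^{-\kappa}\log n).$$
To see this, let $i$ have the largest $a_i$ in group $j$. Then
$$-1\le\Lambda(u)\le B(u)+\log\sigma(\eta_i(u))+o_P(1).$$
Since $\hat u+\mathcal C$ is bounded in probability, $B(u)=O_P(1)$ there. Hence $\eta_i(u)\ge-O_P(1)$, which gives the claim.

*Step 3: curvature at the MLE.* For either model, put $\hat\mu_i=\sigma(\eta_i(\hat u))$. Summing over the extreme observations of group $j$, define
$$\phi_j=\sum(1-\hat\mu_i)a_i\ge0,\qquad \chi_j=\sum\hat\mu_i(1-\hat\mu_i)a_i^2.$$
These are their contributions to the score and to the curvature in $s_j$. We claim that
$$\hat s_j\ge0\ \Rightarrow\ \phi_j,\chi_j=o_P(1),\qquad\quad \phi_j\asymp1\ \Rightarrow\ \frac{n^\kappa}{\log n}\lesssim \chi_j\lesssim n^\kappa.\tag{A.7}$$

The first implication follows from (a). In the second, the upper bound is $\chi_j\le\phi_j\max_ia_i$. For the lower bound, (a) and (b) show that the observations with $a_i\le n^\kappa/\log n$ contribute $o_P(1)$ to $\phi_j$. Each remaining observation has $1-\hat\mu_i\le\phi_j/a_i=o_P(1)$. Therefore
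$$\chi_j\ge\{1-o_P(1)\}\{\phi_j-o_P(1)\}\,n^\kappa/\log n.$$

Suppose that all the $\phi_j$ are $O_P(1)$. Then
$$\sum_{i\ \mathrm{extreme}}\hat\mu_i(1-\hat\mu_i)\|\delta_i\|^2\le\max_i\|\delta_i\|\sum_j\phi_j=o_P(1).$$
Combine this with the expansion of $B$ and the inequalities $x^2/2-y^2\le(x+y)^2\le2x^2+2y^2$. Uniformly over directions $h=(v,s)$ in the model, we obtain
$$h^\top Hh\asymp\|h\|^2+\sum_j\chi_js_j^2.\tag{A.8}$$

*Step 4: the full model.* The score equations are
$$Z_j-\nu\hat s_j+\phi_j=o_P(1),$$
so $\phi_j=O_P(1)$. If $Z_j>0$, they force $\hat s_j>0$. If $Z_j<0$, then (b) gives $\phi_j\ge|Z_j|-o_P(1)$, so $\phi_j\asymp1$. By (A.7) and (A.8), $|H|=n^{\kappa N_n+o_P(1)}$.

By (a), $\Lambda=O_P(1)$ on $[0,1]^{q+2}$. Hence $\operatorname{vol}\mathcal C\asymp1$, by (A.1) and Lemma 1(2). It follows that
$$D_{\mathcal M_F}=n^{\kappa N_n/2+o_P(1)}.\tag{A.9}$$

*Step 5: the true model.* Here $\sum_js_j=0$, so (b) gives $|s_j|=O_P(n^{-\kappa}\log n)$ on $\hat u+\mathcal C$. Conversely, (a) shows that $\Lambda=O_P(1)$ when $\|v\|\le1$ and all $|s_j|\le n^{-\kappa}$. Thus, by (A.1),
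$$\operatorname{vol}\mathcal C=n^{-\kappa(q-1)+o_P(1)}.$$

Choose $l$ with $\hat s_l\ge0$, so that $\phi_l,\chi_l=o_P(1)$. At the constrained maximum, all the derivatives $\partial\Lambda/\partial s_j$ are equal. Since $\hat s=o_P(1)$, this gives
$$\phi_j=Z_l-Z_j+o_P(1).$$
As $\phi_j\ge0$ and $|Z_l-Z_j|\asymp1$, we have $\phi_j\asymp1$ for every $j\ne l$. Using $(s_j)_{j\ne l}$ as coordinates, (A.7) and (A.8) give $|H|=n^{\kappa(q-1)+o_P(1)}$. Therefore
$$D_{\mathcal M_T}=n^{-\kappa(q-1)/2+o_P(1)}.\tag{A.10}$$

*Step 6: the Bayes factor.* The Marcinkiewicz–Zygmund law and $\max_iR_i\asymp n^{1/\gamma}$ give $\rho_n=n^{\kappa+o_P(1)}$. So (A.9), on the event $N_n=q$, and (A.10) attain the two exponents of Proposition 3.

If $\gamma>2/3$, then $\kappa<1$ and Proposition 2 applies. Hence
$$\mathsf{BF}_{\mathcal M_F:\mathcal M_T}\asymp n^{-1/2}\frac{D_{\mathcal M_F}}{D_{\mathcal M_T}}=n^{\{\kappa(p-2+N_n)-1\}/2+o_P(1)},$$
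which proves part 1.

For part 2, we have $q=1$ and $\kappa>1$. Work in the full model on the event $Z_1<0$, whose probability tends to $1/2$. There $\phi_1\asymp1$. By (A.7), $\hat s_1<0$, $\chi_1/n\to\infty$ and $\chi_1\lesssim n^\kappa$. By (b), $\chi_1\hat s_1^2=o_P(1)$. Take
$$\mathcal A=[0,1]^2\times\big[0,(n/\chi_1)^{1/2}\big].$$
By (a) and (A.8), this set meets the conditions for (A.4). Hence
$$p(Y\mid\mathcal M_F)\gtrsim L^*n^{-3/2}\chi_1^{1/2}(n/\chi_1)^{1/2}=L^*/n.$$
The true model has one predictor, so Propositions 1–3 give $p(Y\mid\mathcal M_T)\asymp L^*/n$. Thus $\mathsf{BF}_{\mathcal M_F:\mathcal M_T}\gtrsim1$ on this event. ∎

### A.7 Proof of Theorem 3

*Construction.* Choose a nondecreasing sequence $G_n\ge n+1$ with $\pi_n([1/G_n,G_n])\to1$. Let $V_i$ be i.i.d. with $P(V_i>v)=1/v$ for $v\ge1$, and put
$$x_i=\exp\Big(\int_0^{V_i}\log G_{\lceil t^2\rceil}\,dt\Big).$$
Relabel the sample so that $x_1>x_2>\dots>x_n$. For fixed $j$, both $V_{j+1}$ and $V_j-V_{j+1}$ are $\asymp n$. Hence $x_j/x_{j+1}\ge G_n^{10}$ with probability tending to one.

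Let $K$ be the length of the initial run of equal responses. Then $P(K=k)=2^{-k}$ for $k<n$, so we may argue with $K$ fixed. By symmetry, suppose that $Y_1=\dots=Y_K=1$ and $Y_{K+1}=0$.

The Bayes factor is invariant under rescaling of the predictor, so we may take $x_{K+1}=1$. Write $G=G_n$ and $A=x_K$. Then
$$A\ge G^{10},\qquad x_j\ge G^{10}A\quad(j<K),\qquad \sum_{j>K+1}x_j\le nG^{-10}=o(1).$$

*Localization.* Let $\ell=\log L$. For $|\alpha|\le1$ and large $n$,
$$\ell(\alpha,\beta)-\ell(\alpha,0)\le2K-|\beta|/5.\tag{A.11}$$
For $\beta\ge0$, the first $K$ observations gain at most $-K\log\sigma(\alpha)\le2K$. Observation $K+1$ loses at least $\sigma(-1)\beta$, and the others gain at most $o(1)\beta$. For $\beta<0$, observation $K$ loses at least $\sigma(-1)A|\beta|$. The earlier observations gain nothing, and the later ones gain at most $2|\beta|$. Since $\sigma(-1)>1/4$, (A.11) follows.

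Also, $\ell(\alpha,0)-\ell(0,0)\le O_P(1)-cn\alpha^2$ for $|\alpha|\le1$. By concavity of the profile log likelihood,
$$\sup_\beta\ell(\alpha,\beta)-\ell(0,0)\le O_P(1)-\sqrt n\,|\alpha|\quad\text{for all }\alpha.\tag{A.12}$$
Thus the MLE exists, and $\hat\alpha=O_P(n^{-1/2})$.

*The observed information.* The score equation for $\beta$ is
$$\sum_{j\le K}x_j(1-\hat\mu_j)=\hat\mu_{K+1}+o(1),$$
where $\hat\mu_j$ are the fitted probabilities. If $\hat\beta\le0$, the left side is at least $A/3$, which is impossible. So $\hat\beta>0$, and both sides lie in $[1/3,2]$. In particular $1-\hat\mu_K\le2/A$, which gives $\hat\beta A\ge\frac12\log A$.

For $j<K$, write $x_j=rA$ with $r\ge G^{10}$. Then
$$x_j^2(1-\hat\mu_j)\le e\,r^2A^{2-r/2}\to0.$$
The score equation now gives $1-\hat\mu_K\asymp1/A$, and so $\hat\beta\to0$. With $\hat w_j=\hat\mu_j(1-\hat\mu_j)$, it follows that
$$\sum_j\hat w_j\asymp n,\qquad\sum_j\hat w_jx_j=O_P(1),\qquad\sum_j\hat w_jx_j^2\asymp A.$$
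Hence $\mathcal J_\alpha\asymp n$ and $\mathcal J_\beta\asymp A$.

*The integral.* For $g\in[1/G,G]$, the prior standard deviation of $\beta$ has order between $(GA)^{-1/2}$ and $(G/A)^{1/2}$. Since $A\ge G^{10}$, each of the intervals $[G/A,1/G]$ and $[-1/G,-G/A]$ has prior probability tending to $1/2$.

Consider $L(\alpha,\beta)/L(\alpha,0)$ for $|\alpha|\le n^{-1/4}$. On the positive interval, the first $K$ success probabilities tend to one, and the remaining log likelihood changes by at most $2/G$. So the ratio tends uniformly to $2^K$. On the negative interval it tends uniformly to zero. For all other $\beta$ it is at most $e^{2K}$, by (A.11).

By (A.12), the region $|\alpha|>n^{-1/4}$ contributes $o_P(L(0,0)n^{-1/2})$ to both marginal likelihoods, whereas $p(Y\mid\mathcal M_\emptyset)\gtrsim L(0,0)n^{-1/2}$. Therefore
$$\mathsf{BF}_{\mathcal M_F:\mathcal M_\emptyset}=2^{K-1}+o_P(1).$$

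Finally, (A.11) bounds the maximized likelihood ratio by $e^{2K}=O_P(1)$, so BIC is consistent. The Bayes factor computed from (2) is $\lesssim\int(1+g)^{-1/2}\pi_n(dg)$, which tends to zero under (C2). ∎
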